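# The Execution Cost of Black-Box Differential Privacy on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy wrapper must be differentially private for every script, and accurate for scripts that meet a claimed sensitivity bound. We determine how often it must execute the script when records come from an alphabet of size $f$. For sufficiently small $\delta$ and sufficiently large datasets, our upper and lower bounds match up to a constant factor in the exponent. In particular, $2^{O(f)}$ executions give pure differential privacy with error of the same order as the Laplace mechanism, and $2^{\Omega(f)}$ are necessary when $\epsilon\le 1/f$.

This barrier can be broken on sampled data. For real-valued scripts and independent records, with each symbol expected at least order $\epsilon^{-2}$ times, $\exp(O(\sqrt f\ln f))\ln(2/\epsilon)$ executions suffice. Even there, $\exp(\Omega(f^{1/3}))$ are necessary when $\epsilon\le f^{-1/3}$.

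## KEYWORDS

Differential Privacy, Untrusted Code, Query Complexity, Histograms

## 1 INTRODUCTION

Suppose that an agency holds a contingency table, and an outside researcher submits a program to be run on it. The researcher says that no single record moves the result by more than one unit. The agency cannot verify this. It can only run the program on tables of its choosing, and whatever it releases must be private even if the claim is false.

Kohli and Laskowski [14] call a procedure for this task a *privacy wrapper*. Their wrapper, TAHOE, is practical on small data alphabets, but its cost rises quickly with the alphabet size. This raises the question studied here:

> How many executions of an untrusted script are needed to release its value privately with a given accuracy?

### 1.1 Considerations for Finite Alphabets

On an alphabet of size $f$, TAHOE uses $O(\epsilon^{-1}\ln(1/\delta))^f$ executions. Its noise exceeds the Laplace scale $1/\epsilon$ by a factor of order $\epsilon^{-1}\ln(1/\delta)$ [18]. At the other extreme, one can add noise to the histogram and run the script once, with error of order $f/\epsilon$. Kohli and Laskowski compare these two strategies on sample entropy and find that neither always wins. We ask what is achievable between and beyond them.

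### 1.2 Motivating Our Wrappers

*1.2.1 Temper the vote.* We run the script on many lightly perturbed histograms and treat the results as votes. Each vote is accurate but only weakly private. We then select an output with probability proportional to a small power of its vote count. The resulting privacy loss depends on that power and not on the number of votes.

*1.2.2 Share executions among nearby datasets.* Noise of size $w$ in each cell can move a script by $wf$. On sampled data with well-populated cells, it typically moves the script by only $w\sqrt f$. We can therefore afford much wider noise. One pool of executions then evaluates the smoothed script on a whole neighborhood of the data.

### 1.3 Summary of Results

Scripts return vectors in $\mathbb R^k$ with an arbitrary norm, and datasets have $N$ records. A wrapper is *$\alpha$-accurate* if its error is at most $\alpha$ with probability $0.9$ on every script of sensitivity one. Its *cost* is its expected number of executions. Throughout, $C_0$ is a sufficiently large absolute constant.

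**Theorem 1.** *Let $0<\epsilon\le1$, $0\le\delta\le(\epsilon/2k)^{C_0k}$ and $C_0k/\epsilon\le\alpha\le f/(C_0\epsilon)$. Put*
$$\Phi=\frac1\epsilon\,\ln\Big(1+\frac f\alpha\Big)\cdot\min\Big\{k\ln\Big(e+\frac f\alpha\Big),\ \ln\frac1\delta\Big\}.$$

*(a) For every $N$, there is an $\alpha$-accurate wrapper of cost $e^{O(\Phi)}$ that imposes $(\epsilon,\delta)$-differential privacy.*

*(b) If $N\ge C_0f^3/\epsilon^2$, every such wrapper has cost $e^{\Omega(\Phi)}$.*

Up to constants, the range of $\alpha$ runs from the error of noise addition with a *trusted* sensitivity bound to the error of a single execution. Under the theorem's assumptions, there are three notable cases.

1. Error $O(k/\epsilon)$ costs $2^{O(f)}$, with $\delta=0$ and no dependence on $\epsilon$ or $N$. It costs $2^{\Omega(f)}$ when $\epsilon\le k/f$.
2. For $k=1$ and $1\le\ln q\le c\min\{f,1/\epsilon\}$, with $c$ a small constant, the best error at cost $q$ is $\Theta(f/(\epsilon\ln q))$. In this range, extra executions improve on the noisy histogram only logarithmically.
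3. For $k=1$, $\delta=0$ and constant $\epsilon$ and $\alpha$, the cost is $f^{\Theta(\ln f)}$.

The hard scripts in Theorem 1 are tailored to the dataset. An honest researcher writes the script without seeing the sample, and this changes the answer. Call a wrapper *$\alpha$-accurate on $p$* if the probability $0.9$ also covers the draw of $N$ independent records from $p$. Privacy is still required for all datasets.

**Theorem 2.** *Let $k=1$, $0<\epsilon\le 1$ and $\alpha\ge C_0/\epsilon$.*

*(a) There is a wrapper that imposes $(\epsilon,0)$-differential privacy, is $\alpha$-accurate on every $p$ with $N\min_a p_a\ge\alpha^2$, and has cost*
$$O\big(f\ln(2f/\epsilon)\big)\cdot\exp\Big(O\Big(\frac{\sqrt f\,\ln f}{\epsilon\alpha}\Big)\Big).$$

*(b) Let $\delta\le\epsilon$, and fix any $p$ with $N\min_a p_a\ge\epsilon^{-2}$. If a wrapper of cost $q\ge1$ imposes $(\epsilon,\delta)$-differential privacy and is $\alpha$-accurate on $p$, then*
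$$\ln q\ \ge\ \Omega\Big(\min\Big\{\Big(\frac{\sqrt f}{\epsilon\alpha}\Big)^{2/3},\ \frac1\epsilon\Big\}\Big)-O(1).$$

At Laplace-scale error and small $\epsilon$, the cost on sampled data is therefore subexponential but superpolynomial in $f$. We do not close the gap between the exponents $1/3$ and $1/2$.

## 2 RELATED WORKS

Earlier wrappers follow three main strategies.

The first examines large subsets of the data [7, 14]. Linder, Raskhodnikova, Smith and Steinke [18] obtain Laplace-scale error for real-valued scripts by deleting up to $O(\epsilon^{-1}\ln(1/\delta))$ records. On a finite alphabet, this gives a cost of the same form as TAHOE's. Afzali, Ashtiani and Smith [1] study vector outputs. An advantage of the wrappers in [14, 18] is that the script need only behave well on subsets of the data. Ours also insert records.

The second strategy repairs the script with a local Lipschitz filter. Jha and Raskhodnikova [13] use $O(\log N)^f$ executions, and Lange et al. [15] give faster filters for bounded ranges. Exponential lower bounds for filters [3] do not by themselves apply to wrappers.

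The third strategy is subsample and aggregate [21]. Steinke and Steinke [24] trade subsample size against executions, and Brown et al. [6] treat monotone statistics. These works measure accuracy against the script's performance on a smaller sample.

The closest lower bound is in [18]. It concerns sets drawn from a large universe, and grows as a power of the dataset size. Our proof of Theorem 1(b) follows its plan of splicing honest scripts into a dishonest one. On histograms, a wrapper can cheaply perturb every cell at once, so the splice must be hidden differently.

We also use several established tools: the exponential mechanism [20], inverse sensitivity [2], propose-test-release [10], $K$-norm noise [12], coarse-to-fine estimation [4], and coupling through a Poisson process [17]. Random numbers of repetitions were used for private selection in [19, 22]. There the individual runs already have a privacy loss comparable to the target, whereas ours can have a much larger one.

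## 3 PRELIMINARIES

A dataset is a histogram $h\in\mathbb N^f$ whose entries sum to $N$, where $f\ge2$. Two datasets are *neighbors* if they differ by replacing one record.

A *script* is a function $R:\mathbb N^f\to\mathbb R^k$, so it keeps no state between executions. A non-response is read as $0$. We extend $R$ to $\mathbb Z^f$ by replacing negative entries with zero. The script has *sensitivity one*, or is *Lipschitz*, if $\|R(x)-R(x')\|\le\|x-x'\|_1$ for all $x,x'$.

**Definition 1** ([11, 14]). A wrapper $\mathcal W$ *imposes $(\epsilon,\delta)$-differential privacy* if, for every script $R$, neighbors $h,h'$ and event $E$,
$$\mathbb P(\mathcal W(h,R)\in E)\le e^\epsilon\,\mathbb P(\mathcal W(h',R)\in E)+\delta .$$
It has *cost* $q$ if it evaluates $R$ at most $q$ times in expectation, for every $R$ and $h$. Evaluations may be adaptive and at arbitrary histograms.

The letters $c,C$ denote positive absolute constants that may change from line to line.

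Write $Z\sim L_\kappa$ if $Z\in\mathbb Z^f$ has independent coordinates with $\mathbb P(Z_a=z)\propto e^{-\kappa|z|/2}$. Then $h+Z$ is $(\kappa,0)$-differentially private, and $\operatorname{Var}Z_a=1/(2\sinh^2(\kappa/4))\le8/\kappa^2$. Define
$$\kappa(r)=8\ln(1+f/r).$$

**Lemma 1.** *Let $r\ge1$, $\kappa=\kappa(r)$ and $Z\sim L_\kappa$. For $x\ge0$,*
$$\mathbb P(\|Z\|_1\ge r+x)\le e^{-\kappa x/4}\le4^{-x/r}.$$

*Proof.* With $b=e^{-\kappa/4}$, summing geometric series gives $\mathbb Ee^{\kappa|Z_a|/4}=(1+b)^2/(1+b^2)\le e^{2b}$. Since $u/(1+u)^2\le\ln(1+u)$, taking $u=f/r$ gives $2fb\le\kappa r/4$. Markov's inequality proves the first bound. The second follows from $\kappa r\ge8\ln2$. □

## 4 ALGORITHM DESCRIPTION: SHASTA

The wrapper for Theorem 1(a) is called SHASTA (**S**hake the **H**istogram **A**nd **S**elect by **T**empered **A**greement).

### 4.1 Tempered Votes

**Definition 2.** Let $\nu$ be a finite nonzero measure on a set of outcomes. Suppose that each possible *ballot* approves a fixed measurable set of outcomes. Given a finite multiset of ballots, let $n(y)$ be the number that approve $y$. The *$\gamma$-tempered vote* draws $y$ with $\nu$-density proportional to $(1+n(y))^\gamma$.

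Our basic step uses this vote to improve a rough estimate $y_0$.

> **Algorithm 1: Refine$(y_0,W,r,\eta,\beta)$**, for $W\ge r\ge 1$ and $\eta\le\kappa(r)$
>
> 1. Set $\kappa=\kappa(r)$, $\gamma=\eta/(4\kappa)$ and $q=\big(100(W/r)^k/\beta\big)^{1/\gamma}$.
> 2. Draw a Poisson$(q)$ number of independent ballots $x_i=h+Z_i$, with $Z_i\sim L_\kappa$.
> 3. Execute $R$ on each. Ballot $x_i$ approves $y$ if $\|R(x_i)-y\|\le3r$.
> 4. Return the $\gamma$-tempered vote, where $\nu$ is Lebesgue measure on the ball of radius $W$ about $y_0$.

### 4.2 Our General Algorithm

The two branches below correspond to the two terms of the minimum in $\Phi$. Every step uses fresh randomness.

> **Algorithm 2: SHASTA.** Set $r_0=\alpha/8$.
>
> **Branch A**, if $k\ln(e+f/\alpha)\le\ln(1/\delta)$:
>
> 1. Set $r_j=4^j(r_0+f)$ for $j\ge1$. Set $\eta_j=2^{-j-1}\epsilon$ and $\beta_j=2^{-j}/100$ for $j\ge0$. Let $J$ be the first index with $\kappa(r_J)\le\eta_J$.
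> 2. Set $y_J=R(h+Z)$, with $Z\sim L_{\kappa(r_J)}$.
> 3. For $j=J-1,\dots,0$, set $y_j=\text{Refine}(y_{j+1},9r_{j+1},r_j,\eta_j,\beta_j)$. Return $y_0$.
>
> **Branch B**, otherwise:
>
> 1. Set $\kappa=\kappa(r_0)$, $\gamma=\epsilon/(32\kappa)$, $q=(e^\kappa/\delta)(100/\delta)^{1/\gamma}$ and $\rho=2r_0+(8/\kappa)\ln(200q)$.
> 2. Draw a Poisson$(q)$ number of pairs $(h+Z,h+Z')$, with independent $L_\kappa$ noise. A pair *disagrees* if its two script values are more than $\rho$ apart. Let $n$ count the pairs that disagree.
> 3. Continue with probability $100/(100+(1+n)^\gamma)$. Otherwise return $\perp$.
> 4. Set $y=R(h+Z)+\xi$, where $Z\sim L_\kappa$ and $\xi$ has density proportional to $e^{-\epsilon\|\xi\|/(4\rho)}$.
> 5. Return $\text{Refine}(y,\,402k\rho/\epsilon,\,r_0,\,\epsilon/2,\,0.01)$.

The assumption $\alpha\le f/(C_0\epsilon)$ gives $\kappa(r_0)\ge\epsilon$, so the last call is valid.

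## 5 PRIVACY ANALYSIS OF SHASTA

The idea is that the relative effects of deleting each ballot add up to $O(\gamma)$, however many ballots there are. For a Poisson number of ballots, this sum controls the privacy loss.

**Lemma 2.** *Let $\mu_0,\mu_1$ be finite positive measures on a countable set of ballots, with $|\ln(\mu_1/\mu_0)|\le\kappa$. Let $\gamma\le1/2$. The output densities of the $\gamma$-tempered vote under Poisson processes of intensities $\mu_0$ and $\mu_1$ differ by a factor of at most $e^{4\gamma\kappa}$.*

*Proof.* Fix $y$, and let $F(\Pi)>0$ be the output density at $y$ given the ballots $\Pi$. Deleting ballot $i$ multiplies the weight of an outcome $y'$ by $1-a_i(y')$. If $i$ does not approve $y'$, then $a_i(y')=0$. Otherwise, with $n=n(y')$,
$$a_i(y')=1-\Big(\frac n{n+1}\Big)^\gamma\le\frac\gamma n .$$
Thus $\sum_ia_i(y')\le\gamma$ for every $y'$.

The normalizing constant is multiplied by $1-\bar a_i$, where $\bar a_i$ is the mean of $a_i$ under the output distribution. Hence $\sum_i\bar a_i\le\gamma\le1/2$, and
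$$\sum_i\Big|1-\frac{F(\Pi-x_i)}{F(\Pi)}\Big|=\sum_i\frac{|a_i(y)-\bar a_i|}{1-\bar a_i}\le4\gamma.\tag{1}$$

Put $\ell=\ln(\mu_1/\mu_0)$ and $\mu_\tau=e^{\tau\ell}\mu_0$. We differentiate the series $\mathbb E_\tau F=e^{-|\mu_\tau|}\sum_n\frac1{n!}\int F\,d\mu_\tau^{\otimes n}$ term by term, which is allowed because $F$ grows at most linearly in $|\Pi|$. This gives
$$\frac d{d\tau}\mathbb E_\tau F=\sum_x\mu_\tau(x)\ell(x)\,\mathbb E_\tau[F(\Pi+x)-F(\Pi)]=\mathbb E_\tau\sum_i\ell(x_i)\big(F(\Pi)-F(\Pi-x_i)\big).$$
The second equality is the Mecke identity $\mathbb E\sum_{x\in\Pi}H(x,\Pi)=\sum_x\mu(x)\mathbb EH(x,\Pi+x)$ [16]. By (1), $|\frac d{d\tau}\ln\mathbb E_\tau F|\le4\gamma\kappa$. Integrate over $\tau\in[0,1]$. □

**Proposition 1.** *SHASTA imposes $(\epsilon,\delta)$-differential privacy. Branch A imposes $(\epsilon,0)$-differential privacy.*

*Proof.* By Lemma 2, Refine is $(\eta,0)$-private. Branch A follows by composition, since $\sum_j\eta_j\le\epsilon$.

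For Branch B, it suffices to show that Steps 1–4 are $(\epsilon/2,\delta)$-private. Step 3 is a tempered vote between "continue," of mass 100, and "stop," of mass 1. Disagreeing pairs approve "stop." The intensity of pairs changes by at most $e^{2\kappa}$ between neighbors, so the decision is $(\epsilon/4,0)$-private. Fix neighbors $h,h'$, and let $u$ be the probability that a pair drawn from $h$ disagrees.

*Case $u\le\delta e^{-\kappa}$.* Independent values $R(h+Z)$ and $R(h'+Z')$ are more than $\rho$ apart with probability at most $e^\kappa u\le\delta$. A shift by at most $\rho$ changes the density of $\xi$ by at most $e^{\epsilon/4}$. So Step 4 satisfies the $(\epsilon/4,\delta)$ inequality from $h$ to $h'$. Combining it with Step 3 gives the claim.

*Case $u>\delta e^{-\kappa}$.* By Jensen's inequality, the probability of continuing on $h$ is at most
$$100\Big(\mathbb E\frac1{1+n}\Big)^\gamma\le100(qu)^{-\gamma}\le\delta .$$
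The claim follows from the privacy of Step 3. □

## 6 RUNTIME AND ACCURACY ANALYSIS OF SHASTA

**Proposition 2.** *SHASTA has cost $e^{O(\Phi)}$.*

*Proof.* Put $B=\epsilon^{-1}\ln(1+f/\alpha)$. By Bernoulli's inequality,
$$B\ge\ln(1+f/(\epsilon\alpha))\ge\ln C_0.\tag{2}$$

In Branch A, stage $0$ has $\ln q\le CBk\ln(e+f/\alpha)$. For $j\ge1$,
$$\kappa(r_j)\le8\cdot4^{-j}f/(r_0+f)\le C4^{-j}\epsilon B .$$
So stage $j$ has $\ln q\le C2^{-j}(k+j)B\le CkB$, and $J=O(\ln B)$.

In Branch B, Step 2 has $\ln q\le C(\kappa/\epsilon)\ln(1/\delta)\le CB\ln(1/\delta)$. Hence $\rho\le C(\alpha+\epsilon^{-1}\ln(1/\delta))$. As $\alpha\ge k/\epsilon$, the window in Step 5 satisfies
$$k\ln(W/r_0)\le k\ln(Ck/\epsilon)+k\ln\big(1+k^{-1}\ln(1/\delta)\big)\le C\ln(1/\delta),$$
by the assumption on $\delta$. So that step also has $\ln q\le CB\ln(1/\delta)$. □

The executions can all run in parallel. The vote can be sampled by rejection from $\nu$, with acceptance probability at least $1/(1+|\Pi|)$. Given routines for evaluating the norm and sampling from its unit ball, the expected number of arithmetic and sampling operations is thus $\operatorname{poly}(f,k)\,e^{O(\Phi)}$.

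**Lemma 3.** *Suppose $R$ is Lipschitz, $\|y_0-R(h)\|\le W-r$ and $\eta r\ge C(k+\ln(1/\beta))$. Then Refine returns a point within $8r$ of $R(h)$ with probability at least $1-\beta$.*

*Proof.* Translate so that $R(h)=0$, and let $V$ be the volume of the unit ball. By Lemma 1, the number of ballots with $\|Z_i\|_1\le2r$ is Poisson with mean at least $3q/4$. By Chebyshev's inequality, it is at least $q/2$ except with probability $25/q$. These ballots approve the whole ball of radius $r$, which lies in the window. The total weight is then at least $Vr^kq^\gamma/2$.

If $\|y\|>8r$, approval requires $\|Z_i\|_1\ge\|y\|-3r$, so $\mathbb En(y)\le qe^{-\kappa\|y\|/8}$. With $\theta=\gamma\kappa/8=\eta/32$, concavity gives
$$\mathbb E(1+n(y))^\gamma\le1+q^\gamma e^{-\theta\|y\|}.$$
Since $\theta r\ge2k$,
$$\int_{\|y\|>8r}e^{-\theta\|y\|}dy\le e^{-4\theta r}\,Vk!\,(2/\theta)^k\le Vr^ke^{-4\theta r}.$$
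The failure probability is therefore at most $25/q+2(W/r)^kq^{-\gamma}+2e^{-4\theta r}\le\beta$. □

*Proof of Theorem 1(a).* Only accuracy remains. In Branch A, Lemma 1 puts $y_J$ within $8r_J$ of $R(h)$, except with probability $4^{-7}$. Since $\eta_jr_j\ge2^jC_0k/16$, Lemma 3 applies at each later stage. The total failure probability is below $0.03$.

In Branch B, Lemma 1 gives $\|Z\|_1\le\rho/2$ except with probability $1/(200q)$. So $n=0$ with probability at least $0.99$, and the wrapper then continues with probability above $0.99$. Also $\mathbb E\|\xi\|=4k\rho/\epsilon$, so $\|\xi\|\le400k\rho/\epsilon$ with probability at least $0.99$. Lemma 3 now applies to Step 5, and the total failure probability is below $0.05$. □

## 7 A MATCHING LOWER BOUND

We place several datasets close together and give each its own honest script. The datasets differ by sparse random offsets, which a wrapper is unlikely to guess. The scripts can then be spliced into one without being noticed.

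Fix an even $m\le f$ and an integer $s\ge1$. Choose $m$ disjoint blocks of $\lfloor f/m\rfloor$ symbols. A random *offset* is $T=s\sum_{l=1}^m(-1)^le_{a_l}$, where the $a_l$ are independent and $a_l$ is uniform in block $l$. It preserves dataset size and has $\|T\|_1=ms$. Define
$$\Delta(x,x')=\#\{a:|x_a-x'_a|\ge s/2\}.$$

**Lemma 4.** *Let $T,T'$ be independent offsets and let $n_0\ge m$. For any fixed $z$ with $\Delta(z,0)\le n_0$,*
$$\mathbb P\big(\Delta(z,T'-T)\le\Delta(z,0)\big)\le(33n_0/f)^{m/2}.$$

*Proof.* Call a block *spoiled* if its two chosen symbols coincide, or if either has $|z_a|\ge s/2$. An unspoiled block contributes $2$ to $\Delta(z,T'-T)-\Delta(z,0)$, and a spoiled block contributes at least $-2$. So the event requires $m/2$ spoiled blocks.

Blocks are spoiled independently, and their expected number is $M\le(2n_0+m)/\lfloor f/m\rfloor\le6n_0m/f$. The probability is at most $M^{m/2}/(m/2)!\le(12en_0/f)^{m/2}$. □

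We also use the following fact. If $h\sim\mathrm{Mult}(N,p)$ and $T\in\mathbb Z^f$ is fixed and sums to zero, then
$$d_{TV}(h+T,h)\le C\|T\|_1\big/\sqrt{N\min\nolimits_ap_a}.\tag{3}$$
For $T=e_a-e_b$, condition on the other coordinates. Then $h_a$ is binomial, and its distance from its unit shift equals its largest atom, which is at most $C(1+\text{variance})^{-1/2}$. Averaging gives this case, and the triangle inequality gives (3).

In what follows, a run on a shifted histogram with a negative entry counts as a failure. The bound (3) covers this event.

*Proof of Theorem 1(b).* **Parameters.** Let $\Lambda$ be the minimum in $\Phi$, so that $\Phi=B\Lambda$. Set
$$u=\max\{\Lambda/4,8\},\qquad K=\lceil e^u\rceil,\qquad r=3\alpha K^{1/k},\qquad s=\lceil400r/f\rceil .$$
Then $r\le C\alpha(e+f/\alpha)^{1/4}$. We claim that
$$\epsilon s\le1\quad\text{and}\quad\frac1{\epsilon s}\ln\frac{sf}{198r}\ge cB.\tag{4}$$
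If $f/\alpha$ exceeds a large constant, then $s=1$ and $f/(198r)\ge(1+f/\alpha)^{1/2}$. Otherwise $s\le C\alpha/f\le C/(C_0\epsilon)$, and the logarithm is at least $\ln2$. Both cases give (4).

Let $m$ be the largest even integer not exceeding $u/(2\epsilon s)$, so $m\ge u/(4\epsilon s)$. Put $t=ms$. Then $t\le u/(2\epsilon)\le r$, because $K^{1/k}\ge u/k$ and $\alpha\ge k/\epsilon$. In particular, $m\le r/s\le f$.

**Construction.** By a volume argument, the ball of radius $r$ in $\mathbb R^k$ contains points $v_1,\dots,v_K$ at mutual distance at least $3\alpha$. Draw $h_0$ from the uniform multinomial, draw independent offsets $T_1,\dots,T_K$, and set
$$h_i=h_0+T_i,\qquad R_i(x)=v_i\,\big(1-\|x-h_i\|_1/r\big)_+ .$$
Each $R_i$ is Lipschitz. Define $R^*(x)=R_j(x)$, where $j$ is the first index minimizing $\Delta(x,h_j)$.

**The splice goes unnoticed.** Consider the run on $(h_i,R_i)$. All the scripts vanish farther than $r+2t\le3r$ from $h_i$. So if $R^*(x)\ne R_i(x)$, then $\Delta(x,h_i)\le6r/s$, and $\Delta(x,h_j)\le\Delta(x,h_i)$ for some $j\ne i$.

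We have $t\le Cf/\epsilon$. By (3), the law of $(h_i,T_1,\dots,T_K)$ is therefore within $0.01$ of one in which $h_i$ is independent of the offsets. Under that law, the entire run is independent of the offsets. By Lemma 4, the run meets a point where $R^*\ne R_i$ with probability at most
$$qK\big(198r/(sf)\big)^{m/2}.\tag{5}$$

Suppose (5) is at most $0.19$. Let $E_i$ be the ball of radius $\alpha$ about $v_i$. Averaged over the construction, $\mathcal W(h_i,R^*)\in E_i$ with probability at least $0.7$. Group privacy gives
$$\mathbb P(\mathcal W(h_0,R^*)\in E_i)\ge0.7e^{-\epsilon t}-t\delta .$$
The balls are disjoint, so $1\ge0.7e^{u/2}-Kt\delta$. But $u\le\frac14\ln(1/\delta)$ and $\delta\le\epsilon^2$, whence $Kt\delta\le e^{2u}\delta/\epsilon\le1$. This is a contradiction.

So (5) exceeds $0.19$. Taking logarithms and using (4) gives $\ln q\ge u(cB/8-2)$. By (2), this is $\Omega(\Phi)$. □

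## 8 ANALYSIS FOR SAMPLED DATA

From now on $k=1$.

### 8.1 A Wrapper with Subexponential Cost

The next lemma gives the square-root saving. Its proof is in the Appendix.

**Lemma 5.** *Let $h\sim\mathrm{Mult}(N,p)$ and $Z,Z'\sim L_\kappa$ be independent, and let $v=\operatorname{Var}Z_a$. For every Lipschitz $R:\mathbb Z^f\to\mathbb R$,*
$$\mathbb E|R(h+Z-Z')-R(h)|\le C\Big(\sqrt{fv}+v\sum_a(Np_a)^{-1/2}\Big).$$

Let $A$ be a large absolute constant. Set $\kappa=A\sqrt f/\alpha$, $t=\lceil A\epsilon^{-1}\ln f\rceil$, $Q=Af\ln(2t+1)$ and $W=128f/\epsilon+\alpha$. Let $\mu$ be the probability mass function of $Z-Z'$.

> **Algorithm 3: Shared executions**
>
> 1. Set $y_0=R(h+Z_0)$, with $Z_0\sim L_{\kappa(16f/\epsilon)}$.
> 2. Let $\Xi$ be a unit-rate Poisson process on $\mathbb Z^f\times[0,\infty)$, independent of the data. Define $\hat G(x)$ as the median of $R(x')$ over the points $(x',u)\in\Xi$ with $u\le Q\mu(x'-x)$, or as $0$ if there are none.
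> 3. Let $d(y)$ be the smaller of $t$ and $\min\{\|x-h\|_1:|\hat G(x)-y|\le\alpha/8\}$.
> 4. Return $y\in[y_0-W,y_0+W]$ with density proportional to $e^{-\epsilon d(y)/8}$.

*Proof of Theorem 2(a).* **Privacy.** Step 1 is $(\epsilon/2,0)$-private. For fixed $\Xi$, the function $\hat G$ does not depend on the data, so $d(y)$ changes by at most $2$ between neighbors. Step 4 is therefore $(\epsilon/2,0)$-private.

**Cost.** We need $\hat G(x)$ only for $\|x-h\|_1\le t$. For these $x$, we have $\mu(x'-x)\le e^{\kappa t/2}\mu(x'-h)$. So it suffices to generate the points of $\Xi$ with $u\le Qe^{\kappa t/2}\mu(x'-h)$ and to execute $R$ there. Their expected number is $Qe^{\kappa t/2}$, as claimed.

**Accuracy.** The function $G(x)=\mathbb ER(x+Z-Z')$ is Lipschitz, and $fv\le8\alpha^2/A^2$. Lemma 5 and $Np_a\ge\alpha^2$ give $\mathbb E|G(h)-R(h)|\le C\alpha/A$. Thus $|G(h)-R(h)|\le\alpha/8$ with probability at least $0.98$.

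The Efron–Stein inequality [5] gives $\operatorname{Var}R(x+Z-Z')\le2fv$. So $\hat G(x)$ is the median of a Poisson$(Q)$ number of independent values, each within $\alpha/8$ of $G(x)$ with probability at least $0.9$. The median misses this interval with probability at most $e^{-cQ}$. There are at most $(2t+1)^f$ relevant points $x$. A union bound shows that, with total probability at least $0.96$,
$$|\hat G(x)-R(h)|\le\|x-h\|_1+\alpha/4\qquad\text{whenever }\|x-h\|_1\le t .$$
By Lemma 1, also $|y_0-R(h)|\le128f/\epsilon$ with probability at least $0.99$.

On these events, $d$ vanishes on an interval of length $\alpha/4$ inside the window. Moreover, $d(y)\ge\min\{t,|y-R(h)|-3\alpha/8\}$. The probability of an error above $\alpha$ is then at most
$$\frac4\alpha\Big(2We^{-\epsilon t/8}+\frac{16}\epsilon e^{-5\epsilon\alpha/64}\Big)\le0.02 .\qquad\square$$

### 8.2 A Lower Bound on Sampled Data

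The honest script can no longer be centered on the dataset. We instead build it from exponentially many random patterns, so that a typical dataset activates about one of them.

We use Cramér's moderate deviation theorem [8, 23]. Let $X_1,\dots,X_f$ be i.i.d. with mean zero and variance one, and bounded by an absolute constant. If $\Psi$ is the standard normal upper tail, then
$$\mathbb P\Big(\sum_aX_a>z\sqrt f\Big)=\Psi(z)\Big(1+O\Big(\frac{1+z^3}{\sqrt f}\Big)\Big)\qquad(0\le z\le f^{1/6}).\tag{6}$$

*Proof of Theorem 2(b).* Choose a small constant $c_0$, and then a much smaller $c_1$. Let $m$ be the largest even integer not exceeding $c_1\min\{(\sqrt f/(\epsilon\alpha))^{2/3},1/\epsilon\}$. We may assume that $m$ exceeds a large constant, since otherwise the claim is trivial. Set $\ell=\lfloor c_0/(\epsilon m)\rfloor\ge2$, $s=2\ell$ and $t=ms\le2c_0/\epsilon$. Suppose for contradiction that $q\le e^{cm}$, with $c$ sufficiently small.

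**A random honest script.** Cut $\mathbb Z$ into intervals of length $\ell$, at a uniformly random phase, and give each interval an independent random sign. Let $g(x)$ be that sign times the distance from $x$ to the nearest cut point. Then $g$ is Lipschitz. The law of $g(x)$ is symmetric, does not depend on $x$, is bounded by $\ell/2$, and has variance $\Theta(\ell^2)$. Values at distance at least $\ell$ are uncorrelated.

A *pattern* is $S(x)=\sum_ag_a(x_a)$, where the $g_a$ are independent copies of $g$. Put
$$\sigma^2=\operatorname{Var}S(x)=\Theta(f\ell^2),\qquad\tau=\sigma\sqrt m,\qquad\pi=\mathbb P(S(x)>\tau).$$
Draw a Poisson$(1/\pi)$ number of patterns, and let $R(x)=\max\{0,\max_jS_j(x)-\tau\}$. Every realization of $R$ is Lipschitz.

We need two estimates for a pattern $S^*$ conditioned on $S^*(h)>\tau$, where $h$ is any fixed point. First, $\alpha\sqrt m/\sigma\le Cc_1^{3/2}/c_0$ is small, and $m\le c_1f^{1/3}$. So (6) gives
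$$\mathbb P(S^*(h)>\tau+3\alpha)\ge0.95.\tag{7}$$

Second, suppose $\Delta(x,h)\ge f/400$. Then at least $f/400$ coordinates are uncorrelated, so $\operatorname{Var}(S(x)+S(h))\le4\sigma^2(1-1/800)$. The independent summands are bounded by $\ell$, and $\sqrt{m/f}$ is small. Bernstein's inequality [5] gives
$$\mathbb P(S(x)+S(h)>2\tau)\le e^{-1.001\,m/2}.$$
By (6), $\pi\ge c\,e^{-m/2}/\sqrt m$. Hence
$$\mathbb P(S^*(x)>\tau)\le C\sqrt m\,e^{-m/2000}.\tag{8}$$

**Two typical runs.** Draw $h_0\sim\mathrm{Mult}(N,p)$ and offsets $T_1,T_2$, and set $h_i=h_0+T_i$. Call a pattern *active* if $S(h_1)>\tau$. The number of active patterns is Poisson$(1)$, independently of the inactive ones.

Build $R_2$ from the inactive patterns alone. Build $R_1$ from those same patterns and one independent active pattern $S^*$. Given the histograms and offsets, each $R_i$ has the law of $R$ conditioned on an event of probability $1/e$.

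Let *run $i$* be the wrapper's run on $(h_i,R_i)$. Compare it with a reference experiment in which the dataset is multinomial and the dataset, offsets and script $R$ are independent. By (3), for small $c_0$, any event concerning run $i$ and the offsets satisfies
$$\mathbb P\le e\,(\mathbb P_{\rm ref}+0.001).\tag{9}$$
So each run has error above $\alpha$ with probability at most $0.28$.

Now $R_2(h_1)=0$, so $R_2(h_2)\le2t\le\alpha$. By (7), $R_1(h_1)>3\alpha$ with probability at least $0.95$. Hence run 1 outputs more than $2\alpha$ with probability at least $0.67$, while run 2 does so with probability at most $0.28$.

**The splice.** Let $R^*$ equal $R_2$ on
$$\{x:\Delta(x,h_2)\le f/200,\ \Delta(x,h_2)<\Delta(x,h_1)\},$$
and $R_1$ elsewhere. Note that $|\Delta(x,h_1)-\Delta(x,h_2)|\le2m\le f/400$. So run $i$ can meet a point $x$ with $R^*(x)\ne R_i(x)$ in only two ways.

- $\Delta(x,h_{3-i})\le\Delta(x,h_i)\le f/100$. By Lemma 4 and (9), this has probability at most $e(q\cdot0.33^{m/2}+0.001)$.
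- $i=2$, $\Delta(x,h_1)\ge f/400$ and $S^*(x)>\tau$. Given the histograms, run 2 is independent of $S^*$. By (8), this has probability at most $Cq\sqrt m\,e^{-m/2000}$.

Replacing $R_i$ by $R^*$ therefore changes each run with probability at most $0.01$. Under the single script $R^*$, the probabilities of an output above $2\alpha$ on $h_1$ and $h_2$ differ on average by more than $0.3$.

But these datasets are at most $t$ replacements apart, and each replacement changes the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. Allowing $0.002$ for negative entries, the difference is at most $4c_0+0.002<0.1$. This is a contradiction. □

## 9 DISCUSSION

For Laplace-scale error at small $\epsilon$, exponential dependence on the alphabet size is unavoidable in the worst case. The dependence of TAHOE's cost on $\epsilon$ and $\delta$ can be removed, together with its extra noise, by a simple vote over perturbed histograms. Sampled data permits a subexponential number of executions, although not a polynomial one.

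Three limitations remain. The exponent for sampled data is known only to lie between $1/3$ and $1/2$. Algorithm 3 saves executions but still enumerates a ball of histograms, so we do not claim subexponential running time for it. Finally, we have neither optimized the constants nor tested the wrappers empirically.

## REFERENCES

[1] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[2] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[3] P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. ACM Trans. Comput. Theory, 2015.

[4] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

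[6] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[7] R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.

[8] L. H. Y. Chen, X. Fang, Q.-M. Shao. From Stein identities to moderate deviations. Ann. Probab., 2013.

[9] R. M. Dudley. *Real Analysis and Probability*. Cambridge, 2002.

[10] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[11] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM J. Comput., 2013.

[14] N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs 2023(3), 418–431.

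[15] J. Lange, E. Linder, S. Raskhodnikova, A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. SODA, 2025.

[16] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[17] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[18] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[19] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[21] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[22] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

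[23] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[24] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

## APPENDIX

### Proof of Lemma 5

**Independent counts.** Suppose first that the $h_a$ are independent Poisson$(Np_a)$ variables. Let $\phi_a$ be the mass function of $h_a$. By unimodality,
$$\sum_y|\phi_a(y)-\phi_a(y-1)|=2\max\phi_a\le2(Np_a)^{-1/2}.$$
Put $Y=h+Z$. For each integer $z$,
$$\begin{aligned}\mathbb E\big|\mathbb P(Z_a\le z\mid Y_a)-\mathbb P(Z_a\le z)\big|&=\sum_y\Big|\mathbb E\big[\mathbf 1\{Z_a\le z<Z'_a\}\big(\phi_a(y-Z_a)-\phi_a(y-Z'_a)\big)\big]\Big|\\&\le2(Np_a)^{-1/2}\,\mathbb E\big[\mathbf 1\{Z_a\le z<Z'_a\}(Z'_a-Z_a)\big].\end{aligned}$$
The sum of the right side over $z$ is $2(Np_a)^{-1/2}\,\mathbb E(Z'_a-Z_a)_+^2=2v(Np_a)^{-1/2}$.

Given $Y$, the coordinates of $Z$ are independent. Couple each one by quantiles to its unconditional law. The expected distance under this coupling is the $L^1$ distance between the two distribution functions [9]. We obtain $Z''\sim L_\kappa$, independent of $(Y,Z')$, with
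$$\mathbb E\|Z-Z''\|_1\le2v\sum_a(Np_a)^{-1/2}.$$
This bounds $\mathbb E|R(h)-R(Y-Z'')|$.

Given $Y$, the values $R(Y-Z')$ and $R(Y-Z'')$ are i.i.d. By the Efron–Stein inequality, their variance is at most $\frac12\sum_a\mathbb E(Z_a-Z_a')^2=fv$. Their expected distance is thus at most $\sqrt{2fv}$. This proves the lemma for independent counts.

**Multinomial counts.** Write $\zeta=Z-Z'$. Split the alphabet into two groups, each of which is a single symbol or has probability at most $2/3$. To do so, isolate a symbol of probability at least $1/3$ if there is one, and otherwise fill the first group greedily to probability $1/3$.

Translates of $R$ are Lipschitz, so it suffices to bound $\mathbb E|R(h+\zeta_I)-R(h)|$ for each group $I$. For a single symbol this is at most $\sqrt{2v}$.

Suppose $p(I)\le2/3$. Relative to independent Poisson counts, $h_I$ has density
$$\frac{\mathbb P\big(\mathrm{Poi}(N(1-p(I)))=N-\sum_{a\in I}x_a\big)}{\mathbb P(\mathrm{Poi}(N)=N)}\le C .$$
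Let $\omega$ be an independent infinite sequence of records drawn from $p$ conditioned on lying outside $I$. For $x\in\mathbb Z^I$, let $R_\omega(x)$ be the value of $R$ on $x$ together with the first $(N-\sum_ax_a)_+$ records of $\omega$. Then $R_\omega/2$ is Lipschitz, and we may realize $h$ so that $R(h)=R_\omega(h_I)$.

The independent case and the density bound control $\mathbb E|R_\omega(h_I+\zeta_I)-R_\omega(h_I)|$. Finally,
$$|R(h+\zeta_I)-R_\omega(h_I+\zeta_I)|\le\Big|\sum_{a\in I}\zeta_a\Big|,$$
whose expectation is at most $\sqrt{2fv}$. □
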